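# The Exact Loss of Fejér Monotonicity Needed for Strong Convergence of Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal point algorithm never moves away from a zero of the operator, but it may converge only weakly. Its usual regularizations converge strongly, but they may leave a zero after reaching it. We determine how far the two advantages can be combined. Call an algorithm $\omega$-stable if, after coming to a distance $r$ from a solution, it always stays within $r+\omega(r)$ of that solution. In an infinite-dimensional separable Hilbert space, we prove that an $\omega$-stable resolvent algorithm converging strongly for every maximal monotone operator with a zero exists if and only if $\inf_{r>0}\omega(r)/\min\{r,1\}>0$. Necessity holds already for smooth convex functions and for randomized algorithms. In particular, no adaptive step-size rule makes the unregularized algorithm always strongly convergent. Sufficiency is proved with a regularization that uses one resolvent per step and logarithmically many moving anchors. For an m-accretive operator in a uniformly convex Banach space, with nonsummable step sizes and summable errors, its iterates are bounded if and only if a zero exists, and then they converge strongly to a zero. We apply these results to optimization and variational inequalities.

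**Keywords** Maximal monotone operator · Proximal point algorithm · Fejér monotonicity · Strong convergence · Uniformly convex Banach space

**Mathematics Subject Classification** 47J25 · 47H05 · 47H06 · 47H09 · 90C25

## 1 Introduction

The proximal point algorithm (PPA) of Martinet [1] and Rockafellar [2] is Fejér monotone: the distance from its iterates to each zero of the operator is nonincreasing. Most of its theory rests on this property. Rockafellar proved weak convergence and asked whether the convergence is strong. Güler [3] showed that it need not be. Related counterexamples are due to Genel and Lindenstrauss [4], Hundal [5] and, recently, Bauschke and Tung [6]. All of them concern iterations that are fixed in advance.

Two classical remedies are available. The first, which goes back to Halpern [7], pulls the iterates towards a fixed anchor; see Xu [8], Boikanyo and Morosanu [9] and Wang [10]. The second projects the starting point onto outer approximations of the zero set; see Solodov and Svaiter [11], the weak-to-strong principle of Bauschke and Combettes [12], and the survey [13]. Both give up Fejér monotonicity. Djafari Rouhani and Moradi [14] studied the first remedy without assuming that a zero exists. For step sizes tending to infinity and suitable anchoring weights, they characterized the existence of a zero by the boundedness of the iterates. They also suggested treating the anchor as a control parameter [14, Remark 3.5], and proposed extensions to Banach and metric spaces.

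In this paper we follow that suggestion in order to find out how much Fejér monotonicity has to be given up. We show that, for each $\varepsilon\in\,]0,1]$, the anchor can be controlled so that, with exact resolvents, the iterates converge strongly to a zero whenever one exists, and
$$\|x_m-p\|\le\|x_n-p\|+\varepsilon\min\{\operatorname{dist}(x_n,F),1\}\qquad(m\ge n,\ p\in F),\tag{1}$$
where $F$ is the zero set. The loss in (1) does not accumulate with $m$, and it shrinks with the distance to $F$. We then show that, in an infinite-dimensional separable Hilbert space, no loss of smaller order is possible. This holds for every algorithm based on finitely many resolvent, gradient and function evaluations per step, even if it is randomized and has unlimited memory. In particular, no such algorithm is both Fejér monotone and always strongly convergent. To our knowledge, neither half of this result was known.

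Adaptive weights with a fixed anchor were studied by He et al. [15], and restarts of the anchor are used to obtain linear rates under error bounds, for instance by Lu and Yang [16]. Our scheme keeps anchors at all scales simultaneously and needs no error bound. It works in every uniformly convex Banach space, whereas the convergence theorem of Aoyama and Toyoda [17] for a fixed anchor also requires a uniformly Gâteaux differentiable norm. Unlike the classical remedies, it does not prescribe which zero is the limit.

The idea that averaging two distant points lowers the norm by a definite amount, and so can happen only finitely often, is familiar from Birkhoff's proof of the mean ergodic theorem [18]; see also Avigad and Rute [19]. Our impossibility proof combines a slow passage through the coordinate planes, as in [4, 5], with a resisting oracle in the sense of Nemirovski and Yudin [20].

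## 2 Preliminaries

Throughout, $X$ is a real uniformly convex Banach space and $H$ is a real Hilbert space. An operator $T:D(T)\subseteq X\rightrightarrows X$ is accretive if
$$\|x-x'\|\le\|x-x'+\lambda(\xi-\xi')\|\qquad(\xi\in Tx,\ \xi'\in Tx',\ \lambda>0).$$
It is m-accretive if, in addition, $I+\lambda T$ is onto for every $\lambda>0$. In $H$, these are exactly the maximal monotone operators. The resolvent $J_c=J_c^T:=(I+cT)^{-1}$ is then nonexpansive on $X$, and its fixed point set is $F:=T^{-1}(0)$. In $H$ we also have
$$\|J_cx-p\|^2+\|x-J_cx\|^2\le\|x-p\|^2\qquad(p\in F).\tag{2}$$

We use two facts about $X$. The first is the Browder–Göhde–Kirk theorem: a nonexpansive self-map of a nonempty bounded closed convex subset of $X$ has a fixed point [21]. The second is Xu's inequality [22, Theorem 2]. Let $\phi=\|\cdot-p\|^2$ and $R>0$. There is a continuous, strictly increasing function $g$ with $g(0)=0$ such that
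$$\phi((1-\lambda)x+\lambda v)\le(1-\lambda)\phi(x)+\lambda\phi(v)-\lambda(1-\lambda)g(\|v-x\|)$$
for $\lambda\in[0,1]$ and $x,v$ in the closed ball $B(p,R)$. Bounding the left side from below by the subgradient inequality, dividing by $\lambda$ and letting $\lambda\to0$, we get
$$\phi(v)\ge\phi(x)+\langle x^*,v-x\rangle+g(\|v-x\|)\qquad(x^*\in\partial\phi(x)).\tag{3}$$
In $H$ we may take $g(s)=s^2$.

The regularized schemes of [8, 9, 14] are
$$x_{n+1}=J_{c_n}((1-t_n)x_n+t_nu+e_n),\tag{4}$$
$$x_{n+1}=t_nu+(1-t_n)J_{c_n}x_n+e_n,\tag{5}$$
where $u$ is the anchor, $t_n\in\,]0,1[$, $c_n>0$, and $e_n$ is an error. In $H$, scheme (4) converges strongly to the metric projection $P_Fu$ if $F\neq\emptyset$, $t_n\to0$, $\sum t_n=\infty$, $\inf c_n>0$ and $\sum\|e_n\|<\infty$ [10].

Let $\omega:[0,\infty[\,\to[0,\infty[$ be any function. We call a sequence $(x_n)$ *$\omega$-stable* with respect to a set $F$ if
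$$\|x_m-p\|\le\|x_n-p\|+\omega(\|x_n-p\|)\qquad(m\ge n,\ p\in F).$$
Fejér monotonicity is the case $\omega=0$.

## 3 Main Results

We first observe that a fixed anchor may give no stability at all, even when $u=x_0$.

**Example 3.1** Let $\ell>0$. On $\mathbb R^2$, put $f(a,b)=\frac34\ell|a|$ if $b\ge a$, and $f(a,b)=+\infty$ otherwise. For $T=\partial f$ we have $F=\{0\}\times[0,\infty[$. In (4), take $x_0=u=(\ell,0)$, $c_n=1$, $e_n=0$, and $t_n=1/(n+1)$ for $n\ge1$. Then $x_1=(\ell/8,\ell/8)$ and $x_n=(0,\ell/(8n))$ for $n\ge2$. Thus $x_2\in F$, while $\|x_n-x_2\|\to\ell/16$. Since $\ell$ is arbitrary, no single $\omega$ makes this scheme $\omega$-stable for all $T$.

### 3.1 The Regularization Method

Fix $\varepsilon\in\,]0,1]$. For $j\ge1$, put
$$\alpha=\frac{\varepsilon}{40},\qquad\alpha_j=\frac{\alpha}{j(j+1)},\qquad r_j=2^{-j},\qquad\psi_j(s)=\alpha_j\min\{1,(2-s/r_j)^+\}.$$
Thus $\sum_j\alpha_j=\alpha$. The function $\psi_j$ equals $\alpha_j$ on $[0,r_j]$, vanishes on $[2r_j,\infty[$, and is $(\alpha_j/r_j)$-Lipschitz.

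At time $n$, the *levels* $j\in L_n:=\{j\ge1:2^j\le n+2\}$ are in use. Each has an anchor $u_{n,j}\in\{x_0,\dots,x_n\}$ and a weight $w_{n,j}\in\,]0,\alpha_j]$. Initially $u_{0,1}=x_0$ and $w_{0,1}=\alpha_1$. We write
$$\mu_n=1-\sum_{j\in L_n}w_{n,j}\in[1-\alpha,1],\qquad\delta_{n,j}(x)=\big(w_{n,j}-\psi_j(\|x-u_{n,j}\|)\big)^+.$$
Given a proposed next point $y_n$, the method proceeds as follows.

**(R1)** Let $x_{n+1}$ be the solution $x$ of
$$\mu_n(x-y_n)+\sum_{j\in L_n}\delta_{n,j}(x)\,(x-u_{n,j})=0,\tag{6}$$
and put $\delta_{n,j}=\delta_{n,j}(x_{n+1})$.

**(R2)** If $j\in L_n$ and $\delta_{n,j}<w_{n,j}$, put $u_{n+1,j}=u_{n,j}$ and $w_{n+1,j}=w_{n,j}-\delta_{n,j}$. If $\delta_{n,j}=w_{n,j}$, *restart* level $j$ by putting $u_{n+1,j}=x_{n+1}$ and $w_{n+1,j}=\alpha_j$. A level in $L_{n+1}\setminus L_n$ receives these same two values.

An anchor therefore releases weight only when the iterate is farther from it than at any time since it was placed. It is replaced when that distance reaches $2r_j$. By (6),
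$$\Big(\mu_n+\sum_j\delta_{n,j}\Big)x_{n+1}=\mu_ny_n+\sum_j\delta_{n,j}u_{n,j}.\tag{7}$$
Hence $x_{n+1}=t_nu_n+(1-t_n)y_n$, as in (5), where $t_n\in[0,\alpha]$ and $u_n$ is a convex combination of stored iterates.

The following theorem involves no operator, so it applies to any method that proposes Fejér steps.

**Theorem 3.1** *Let $x_0\in X$, and let $(x_n)$ be generated by (R1) and (R2) from points $y_n\in X$, which may depend on $x_0,\dots,x_n$.*

*(i) Equation (6) has a unique solution, and $\|x_{n+1}-y_n\|\le\frac{\varepsilon}{13}\|x_{n+1}-x_n\|$.*

*Suppose moreover that $F\subseteq X$ is nonempty, $\eta_n\ge0$, $\sum\eta_n<\infty$, and*
$$\|y_n-p\|\le\|x_n-p\|+\eta_n\qquad(n\ge0,\ p\in F).$$
*Put $d_n=\operatorname{dist}(x_n,F)$ and $E_n=\sum_{k\ge n}\eta_k$. Then the following statements hold.*

*(ii) For all $m\ge n$ and $p\in F$,*
$$\|x_m-p\|\le\|x_n-p\|+\varepsilon\min\{d_n,1\}+2E_n,\qquad\|x_m-x_n\|\le3d_n+2E_n.\tag{8}$$

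*(iii) The sequences $(x_n)$ and $(y_n)$ converge strongly to the same limit.*

*(iv) If $X=H$ and all $\eta_n=0$, then*
$$\sum_{k\ge n}\big(\|x_k-p\|^2-\|y_k-p\|^2\big)\le(1+\varepsilon)\|x_n-p\|^2\qquad(n\ge0,\ p\in F).\tag{9}$$
*In this case, for each $j\ge1$, the indices $n\ge0$ can be divided into at most $2^j+40\varepsilon^{-1}j(j+1)4^jd_0^2$ intervals, on each of which $(x_n)$ has diameter at most $2^{2-j}$.*

*Proof* (i) By induction, (R2) gives
$$0<w_{n,j}\le\psi_j(\|x_n-u_{n,j}\|).\tag{10}$$
In particular, $\|x_n-u_{n,j}\|<2r_j$ and $\delta_{n,j}(x_n)=0$.

Let $\chi_j(s)=(w_{n,j}-\psi_j(s))^+$ and $G_j(v)=\chi_j(\|v\|)v$. If $\|v'\|\le\|v\|$, then
$$\|G_j(v)-G_j(v')\|\le\alpha_j\|v-v'\|+\big(\chi_j(\|v\|)-\chi_j(\|v'\|)\big)\|v'\|.$$
The last term vanishes if $\|v'\|\ge2r_j$, and is at most $2\alpha_j\|v-v'\|$ otherwise. Hence
$$\Theta_n(x):=y_n-\mu_n^{-1}\sum_jG_j(x-u_{n,j})$$
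is a contraction with constant $3\alpha/(1-\alpha)\le\varepsilon/13$. Its fixed point is the unique solution of (6). The estimate follows from $\Theta_n(x_n)=y_n$.

(ii) Fix $n$ and $p\in F$. For $k\ge n$, put
$$D_k=\|x_k-p\|,\qquad\overline D_k=\max_{n\le i\le k}D_i,\qquad R_k=\max_{n\le i\le k}\|x_i-x_n\|.$$
Let $O_k$ be the set of levels in $L_n$ that are not restarted at any of the times $n+1,\dots,k$. If $j\in O_k$, then $u_{k,j}=u_{n,j}$, so $\|u_{k,j}-p\|\le D_n+2r_j$ by (10). Every other anchor in use at time $k$ is one of $x_{n+1},\dots,x_k$. By (7) and the convexity of the norm,
$$\overline D_{k+1}\le\overline D_k+\eta_k+3\sum_{j\in O_k}r_j\delta_{k,j},\tag{11}$$
where we used $2/\mu_k\le3$.

For $j\in L_n$, let $\Delta_j$ be the sum of the $\delta_{k,j}$ over those $k\in[n,m-1]$ for which $j\in O_k$. If $\Delta_j>0$, let $k$ be the last index contributing a positive term. By (R2) and (10),
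$$\Delta_j=w_{n,j}-\psi_j(\|x_{k+1}-u_{n,j}\|)\le\psi_j(\|x_n-u_{n,j}\|)-\psi_j(\|x_{k+1}-u_{n,j}\|).$$
Thus $\Delta_j\le\alpha_j\min\{1,R_m/r_j\}$, and
$$\sum_j\Delta_j\le\alpha,\qquad\sum_jr_j\Delta_j\le\alpha\min\{1,R_m\}.\tag{12}$$

Summing (11) gives $\overline D_m\le D_n+E_n+3\alpha\min\{1,R_m\}$. Since $R_m\le D_n+\overline D_m$, it follows that $(1-3\alpha)R_m\le2D_n+E_n$. The quantity $R_m$ does not depend on $p$, so taking the infimum over $p\in F$ gives $R_m\le3d_n+2E_n$. Substituting this back, we obtain
$$\overline D_m\le D_n+9\alpha\min\{1,d_n\}+(1+6\alpha)E_n.\tag{13}$$
This proves (8).

(iii) For a convex function $\phi:X\to\mathbb R$, put
$$V_n=\mu_n\phi(x_n)+\sum_{j\in L_n}w_{n,j}\phi(u_{n,j}),$$
$$\Gamma_n=\mu_n\phi(y_n)+\sum_j\delta_{n,j}\phi(u_{n,j})-\Big(\mu_n+\sum_j\delta_{n,j}\Big)\phi(x_{n+1}).$$
Then $V_0=\phi(x_0)$, and $\Gamma_n\ge0$ by (7). A new anchor is placed at $x_{n+1}$ and takes its weight from $x_{n+1}$, which leaves the weighted sum unchanged. Therefore
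$$V_{n+1}=\Big(\mu_n+\sum_{j\in L_n}\delta_{n,j}\Big)\phi(x_{n+1})+\sum_{j\in L_n}(w_{n,j}-\delta_{n,j})\phi(u_{n,j}),$$
that is,
$$V_{n+1}-V_n=\mu_n\big(\phi(y_n)-\phi(x_n)\big)-\Gamma_n.\tag{14}$$

Now take $\phi=\|\cdot-p\|^2$ with $p\in F$. By (ii), all $x_n$ and $y_n$ lie in some ball $B(p,R)$. Apply (3) at $x=x_{n+1}$, with one fixed subgradient, to $v=y_n$ and to each $v=u_{n,j}$. When these inequalities are added with the weights in (7), the linear terms cancel. Hence
$$\Gamma_n\ge\mu_ng(\|y_n-x_{n+1}\|)+\sum_j\delta_{n,j}\,g(\|u_{n,j}-x_{n+1}\|).\tag{15}$$
By (14), $\sum_n\Gamma_n\le C:=\|x_0-p\|^2+2RE_0$.

If $\delta_{n,j}>0$, then $\|u_{n,j}-x_{n+1}\|>r_j$. Also, each anchor of level $j$ releases a total weight of exactly $\alpha_j$ before it is replaced. So the number $N_j$ of restarts of level $j$ satisfies
$$N_j\,\alpha_j\,g(r_j)\le C.\tag{16}$$
Thus level $j$ has a last anchor. By (10), all later iterates lie within $2r_j$ of that anchor. Since $r_j\to0$, the sequence $(x_n)$ is Cauchy. Finally, $y_n-x_{n+1}\to0$ by (15).

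(iv) Keep the notation of (ii), let $\phi=\|\cdot-p\|^2$, and write $D=D_n$. For $k\ge n$, put
$$W_k=V_k-\sum_{j\in O_k}w_{k,j}\phi(u_{n,j}).$$
Then $W_k\ge0$ and $W_n\le D^2$. By (14) and (15), with $g(s)=s^2$,
$$W_{k+1}-W_k+\mu_k\big(\phi(x_k)-\phi(y_k)\big)\le\sum_{j\in O_k}\delta_{k,j}\big(\|u_{n,j}-p\|^2-\|u_{n,j}-x_{k+1}\|^2\big).$$
By (ii) and (13), we have $R_{k+1}\le3D$ and $D_{k+1}\le\frac54D$. The last bracket is therefore at most
$$D_{k+1}^2+2D_{k+1}\|u_{n,j}-x_{k+1}\|\le\tfrac{25}{16}D^2+\tfrac52D(2r_j+3D).$$
Summing over $k$ and using (12), we get
$$(1-\alpha)\sum_{k\ge n}\big(\phi(x_k)-\phi(y_k)\big)\le(1+25\alpha)D^2.$$
This implies (9), because $(1+25\alpha)/(1-\alpha)\le1+40\alpha$.

In the present case, (16) gives $N_j\le d_0^2/(\alpha_jr_j^2)$. Take as intervals the $2^j-2$ single indices before level $j$ comes into use, and the $N_j+1$ lifetimes of its anchors. The last assertion follows from (10). $\square$

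**Remark 3.1** Equation (6) can be solved by iterating the contraction $\Theta_n$, which requires no evaluation of an operator. Any approximate solution $x$ is the exact solution for the proposal $y_n+x-\Theta_n(x)$. Summable residuals in (6) can therefore be absorbed into $(\eta_n)$.

**Remark 3.2** Parts (ii) and (iii) also hold in a Hadamard space $(X,d)$. There we define $x_{n+1}$ as the minimizer of the continuous, strongly convex function
$$x\mapsto\frac{\mu_n}2d(x,y_n)^2+\sum_j\int_0^{d(x,u_{n,j})}s\,\chi_j(s)\,ds.$$
Near $x_{n+1}$, this function differs from
$$Q(x)=\frac{\mu_n}2d(x,y_n)^2+\frac12\sum_j\delta_{n,j}\,d(x,u_{n,j})^2$$
by a constant plus $o(d(x,x_{n+1}))$. Since $Q$ is convex, $x_{n+1}$ minimizes $Q$, so it is the barycenter corresponding to (7). Jensen's inequality and the variance inequality for barycenters [23] then give (11) and (15), with $g(s)=s^2$. These are the only steps in (ii) and (iii) that use the linear structure.

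**Corollary 3.1** *Let $K\subseteq X$ be closed and convex. Let $S:K\to K$ be continuous, with nonempty fixed point set $F$, and suppose that $\|Sx-p\|\le\|x-p\|$ for $x\in K$ and $p\in F$. For $x_0\in K$ and $y_n=Sx_n$, the sequence $(x_n)$ satisfies (1) and converges strongly to a point of $F$.*

*Proof* The iterates stay in $K$ by (7). By Theorem 3.1, (1) holds, and $x_n$ and $Sx_n$ have the same limit. This limit is fixed by $S$, by continuity. $\square$

### 3.2 Proximal Point Algorithm

We now take the proposals from the PPA. As in [14], we do not assume that a zero exists.

**Theorem 3.2** *Let $T$ be m-accretive on $X$, and let $F=T^{-1}(0)$. Let $c_n>0$ with $\sum c_n=\infty$, and let $\sum\|e_n\|<\infty$. For $x_0\in X$, generate $(x_n)$ by (R1) and (R2) with*
$$y_n=J_{c_n}x_n+e_n.\tag{17}$$
*Then the following statements hold.*

*(i) $F\ne\emptyset$ if and only if $(x_n)$ is bounded. If $c_n\to\infty$, this is also equivalent to $\liminf_n(\|x_n\|+\|x_{n+1}\|)<\infty$.*

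*(ii) If $F\ne\emptyset$, then $(x_n)$ converges strongly to a point $x_\infty\in F$, and (8) holds with $\eta_n=\|e_n\|$.*

*(iii) If $F\neq\emptyset$ and all $e_n=0$, then (1) holds and $\|x_n-x_\infty\|\le3\operatorname{dist}(x_n,F)$. If in addition $X=H$, then*
$$\sum_{k\ge n}\|x_k-J_{c_k}x_k\|^2\le(1+\varepsilon)\operatorname{dist}(x_n,F)^2\qquad(n\ge0).\tag{18}$$

*Proof* If $F\ne\emptyset$, Theorem 3.1 applies with $\eta_n=\|e_n\|$. Together with (2), it gives strong convergence and all the stated inequalities. It remains to derive the existence of a zero from boundedness, and to show that the limit is a zero.

Put $z_n=J_{c_n}x_n$. Let $v\in X$ and $q=J_1v$. Apply accretivity to $(x_n-z_n)/c_n\in Tz_n$ and $v-q\in Tq$, with $\lambda=c_n/(1+c_n)$. This gives
$$(1+c_n)\|z_n-q\|\le\|x_n-q\|+c_n\|z_n-v\|.\tag{19}$$
Identity (14) holds whether or not $F$ is empty. Using it with $\phi=\|\cdot-q\|$, we obtain from (19)
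$$\sum_{n<N}\mu_nc_n\big(\|z_n-J_1v\|-\|z_n-v\|\big)\le\|x_0-J_1v\|+\sum_n\|e_n\|.\tag{20}$$

Suppose that $(x_n)$ is bounded. By Theorem 3.1(i), $(z_n)$ is bounded too. Define
$$h(v)=\limsup_{N\to\infty}\frac{\sum_{n<N}\mu_nc_n\|z_n-v\|}{\sum_{n<N}\mu_nc_n}.$$
This function is convex, continuous and coercive. Since $\sum\mu_nc_n=\infty$, (20) gives $h(J_1v)\le h(v)$. Thus $J_1$ maps the nonempty bounded closed convex set $\{h\le h(0)\}$ into itself, and so it has a fixed point. Hence $F\neq\emptyset$.

If $c_n\to\infty$ and $\|x_n\|+\|x_{n+1}\|$ is bounded along a subsequence, then $(z_n)$ is bounded along that subsequence. We repeat the argument with $h(v)=\limsup\|z_n-v\|$ taken along it. Here $h(J_1v)\le h(v)$ follows by dividing (19) by $c_n$.

Finally, if $F\ne\emptyset$, then $z_n\to x_\infty$ by Theorem 3.1(iii), so $h(v)=\|x_\infty-v\|$. The inequality $h(J_1x_\infty)\le h(x_\infty)=0$ shows that $x_\infty\in F$. $\square$

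Since (18) holds from every index $n$, the regularization retains rates of the kind known for the PPA under error bounds [2, 24]. The method does not need to know the constants.

**Corollary 3.2** *In Theorem 3.2, let $X=H$, $F\neq\emptyset$, $e_n=0$ and $\inf c_n>0$. Suppose that $\operatorname{dist}(z,F)\le a\|\xi\|^\theta$ for all $z$ near $x_\infty$ and all $\xi\in Tz$, where $a>0$ and $0<\theta\le1$. If $\theta=1$, then $x_n\to x_\infty$ at a geometric rate. If $\theta<1$, then $\|x_n-x_\infty\|=O(n^{-\theta/(2-2\theta)})$.*

*Proof* Let $\sigma_k=\|x_k-J_{c_k}x_k\|$ and $S_n=\sum_{k\ge n}\sigma_k^2$. For large $k$, the error bound gives
$$d_k\le\sigma_k+a(\sigma_k/c_k)^\theta\le C\sigma_k^\theta.$$
By (18), there is $\gamma>0$ with $S_n-S_{n+1}\ge\gamma S_n^{1/\theta}$ for large $n$.

If $\theta=1$, then $S_n$ decays geometrically, and $\|x_n-x_\infty\|\le3d_n\le3C\sqrt{S_n}$.

If $\theta<1$, then $S_n=O(n^{-\theta/(1-\theta)})$. Some $k\in[n,2n[$ has $\sigma_k^2\le S_n/n$, and hence $d_k=O(n^{-\theta/(2-2\theta)})$. By (8), $\|x_m-x_\infty\|\le6d_k$ for all $m\ge2n$. $\square$

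### 3.3 The Loss Cannot Be Reduced

In this subsection, $H$ is separable and infinite-dimensional. Let $\mathcal S$ be the class of convex functions on $H$ that have a 1-Lipschitz gradient and attain the minimum value $0$.

A *proximal algorithm* starts from a given point $x_0$. At step $n$ it chooses a query $(q_n,c_n)\in H\times[0,\infty[$ and receives
$$z_n=J^{\nabla f}_{c_n}q_n,\qquad f(z_n),\qquad\nabla f(z_n),$$
where $J_0=I$. It then chooses $x_{n+1}$. The choices are arbitrary functions of the answers received so far and, for a randomized algorithm, of a random seed. In the randomized case we assume that $q_n$, $c_n$ and $x_n$ are jointly measurable in the seed and in $f$, where $\mathcal S$ carries the topology of uniform convergence on bounded sets.

A method that makes any finite number of queries per iteration fits this format: it repeats its current iterate in the meantime. The algorithm is *$\omega$-stable* if, for each $f\in\mathcal S$, the sequence $(x_n)$ is almost surely $\omega$-stable with respect to $\operatorname{argmin}f$.

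**Theorem 3.3** *Suppose that $\inf_{r>0}\omega(r)/\min\{r,1\}=0$. For every $\omega$-stable proximal algorithm there is $f\in\mathcal S$ for which, with positive probability, $\operatorname{dist}(x_n,\operatorname{argmin}f)$ does not tend to $0$.*

*Proof* Assume, on the contrary, that this distance tends to $0$ almost surely for every $f\in\mathcal S$.

*Step 1: Reduction to Lipschitz functions.* Let $f$ be convex and 1-Lipschitz, with $\min f=0$. Its Moreau envelope
$$\tilde f(x)=\min_v\{f(v)+\tfrac12\|x-v\|^2\}$$
belongs to $\mathcal S$ and has the same minimizers. With $v=J^{\partial f}_{1+c}q$, the answer to the query $(q,c)$ for $\tilde f$ is
$$z=\frac{q+cv}{1+c},\qquad\tilde f(z)=f(v)+\tfrac12\|z-v\|^2,\qquad\nabla\tilde f(z)=z-v.$$
By the *run on $f$* we mean the run of the algorithm on $\tilde f$, and we put $v_n=J^{\partial f}_{1+c_n}q_n$. A local minimizer of a convex function is global, so induction gives the following locality property.

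**(L)** If another such function agrees with $f$ near each of $v_0,\dots,v_{N-1}$, then, for the same seed, the two runs have the same iterates $x_0,\dots,x_N$ and the same query $(q_N,c_N)$.

*Step 2: A decreasing family of cones.* Put $R=1+\omega(1)$ and $\kappa_k=2^{-k}/(224R^2)$ for $k\ge0$. By hypothesis, we can choose $\rho_k>0$ such that
$$\omega(\rho_k)\le\kappa_k^2\ell_k,\qquad\text{where }\ell_k:=\min\{\rho_k,1\}.$$
Let $M_k=\lceil1/(\kappa_k\ell_k)\rceil$, so that $M_k\le2/(\kappa_k\ell_k)$.

Choose an orthonormal basis $\{a_k\}_{k\ge0}\cup\{b_k\}_{k\ge1}$ of $H$, and let $P$ be the orthogonal projection onto the closed span of the $a_k$. For $0\le\theta\le\pi/2$, define the closed convex cone
$$K(k,\theta)=\Big\{\sum_{l\ge k}\xi_la_l\in H:\ \xi_l\ge0\text{ for all }l,\quad\xi_{k+1}\cos\theta\ge\xi_k\sin\theta\Big\}.$$
These cones decrease as $\theta$ increases, and $K(k,\pi/2)=K(k+1,0)$.

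List the cones $K(k,l\pi/(2M_k))$, for $k\ge0$ and $0\le l<M_k$, in lexicographic order as $K_0\supset K_1\supset\cdots$. Let $k(i)$ be the value of $k$ belonging to $K_i$. Then $\bigcap_iK_i=\{0\}$. A rotation in the plane of $a_k$ and $a_{k+1}$, through an angle of at most $\pi/(2M_k)$, shows that
$$\operatorname{dist}(x,K_{i+1})\le2\kappa_k\ell_k\|x\|\qquad(x\in K_i,\ k=k(i)).\tag{21}$$

*Step 3: Hiding the minimizers.* Put $\beta=\kappa_0\ell_0$. Since $\mathcal S$ is invariant under translations, we may assume that $x_0=\sqrt{1-\beta^2}\,a_0$. For a sequence of signs $s\in\{-1,1\}^{\mathbb N}$, let
$$p_s=\sqrt3\,\beta\sum_{k\ge1}s_k2^{-k}b_k.$$
Then $\|p_s\|=\beta$ and $\|x_0-p_s\|=1$. For a finite decreasing sequence $\lambda=(\lambda_1,\dots,\lambda_i)$ of rationals in $]0,1]$, put
$$f_{s,\lambda}(x)=\max\Big\{\sup_{k\ge1}4^{-k}|\langle x-p_s,b_k\rangle|,\ \max_{1\le l\le i}\lambda_l\operatorname{dist}(Px,K_l)\Big\}.$$
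This function is convex and 1-Lipschitz. Its minimum is $0$, attained exactly on $p_s+K_i$.

We claim that, for fixed $\lambda$ and a fixed seed, only countably many $s$ give a run on $f_{s,\lambda}$ in which some $v_n$ is a minimizer. Let $A_n$ be the set of $s$ for which $f_{s,\lambda}(v_l)>0$ for all $l<n$. If $s\in A_n$, then near these finitely many points all terms of sufficiently large index $k$ are smaller than $f_{s,\lambda}$, whatever their signs. So $f_{s',\lambda}=f_{s,\lambda}$ near these points whenever $s'$ shares a sufficiently long initial segment with $s$. There are countably many finite initial segments. By (L), the query $(q_n,c_n)$ takes only countably many values as $s$ ranges over $A_n$.

Now suppose that $s\in A_n$ and $f_{s,\lambda}(v_n)=0$. Then $v_n-Pv_n=p_s$. The function $f_{s,\lambda}$ is $4^{-k}$-Lipschitz in the direction $b_k$, and $q_n-v_n\in(1+c_n)\partial f_{s,\lambda}(v_n)$. Hence
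$$\big|\langle q_n,b_k\rangle-\sqrt3\,\beta s_k2^{-k}\big|\le(1+c_n)4^{-k}\qquad(k\ge1).$$
For a given query, these inequalities determine $s_k$ for all $k$ beyond an index depending only on $c_n$ and $\beta$. They therefore leave finitely many possibilities for $s$. This proves the claim.

There are countably many $\lambda$, and countable sets are null for independent uniform signs. By Fubini's theorem, we can fix $s$ such that, for every $\lambda$, almost surely
$$f_{s,\lambda}(v_n)>0\quad\text{for all }n\text{ in the run on }f_{s,\lambda}.\tag{22}$$
Write $F_i=p_s+K_i$.

*Step 4: Construction of the function.* Put $N_0=0$ and $\lambda_1=1$. Suppose that $\lambda_1,\dots,\lambda_i$ and $N_{i-1}$ have been chosen, and let $f_i=f_{s,(\lambda_1,\dots,\lambda_i)}$. In the run on $f_i$, we have $\operatorname{dist}(x_n,F_i)\to0$ almost surely. Using also (22), we can choose first $N_i>N_{i-1}$, and then a rational $\lambda_{i+1}\in\,]0,\lambda_i[$, so that with probability at least $1-2^{-i-1}$ this run satisfies
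$$\operatorname{dist}(x_{N_i},F_i)\le\kappa_{k(i)}\ell_{k(i)},\qquad\lambda_{i+1}\|v_n\|<f_i(v_n)\quad(n<N_i).\tag{23}$$
The first inequality also holds for $i=0$, by the choice of $\beta$.

Let $f=\sup_if_i$. This function is convex and 1-Lipschitz, and its unique minimizer is $p_s$, with $f(p_s)=0$. With probability at least $1/2$, (23) holds for every $i\ge1$ and all the runs on the $f_i$ are $\omega$-stable. Fix a seed in this event. Since
$$f_i\le f_{i+1}\le f\le\max\{f_i,\lambda_{i+1}\|\cdot\|\},$$
(23) and (L) show that the runs on $f_i$, $f_{i+1}$ and $f$ agree up to $x_{N_i}$. Thus, for each $i\ge0$, the iterates $x_{N_i}$ and $x_{N_{i+1}}$ of the run on $f$ belong to a sequence that starts at $x_0$ and is $\omega$-stable with respect to $F_{i+1}$.

*Step 5: The iterates stay away from $p_s$.* Let $A^{(i)}=\|x_{N_i}-p_s\|$. Then $A^{(0)}=1$, and stability at $p_s$ gives $A^{(i)}\le R$. Suppose that $A^{(i)}\ge1/2$, and write $k=k(i)$. By (21) and (23),
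$$\delta:=\operatorname{dist}(x_{N_i},F_{i+1})\le\kappa_k\ell_k+2R\kappa_k\ell_k\le3R\kappa_k\ell_k\le\ell_k/4.$$

Let $w$ be the projection of $x_{N_i}-p_s$ onto the cone $K_{i+1}$. It is orthogonal to $x_{N_i}-p_s-w$, so
$$\|w\|=\sqrt{(A^{(i)})^2-\delta^2}\ge A^{(i)}-2\delta^2>0.$$
The point
$$p=p_s+w+\sqrt{\rho_k^2-\delta^2}\,\frac w{\|w\|}$$
belongs to $F_{i+1}$ and satisfies $\|x_{N_i}-p\|=\rho_k$. Stability gives $\|x_{N_{i+1}}-p\|\le\rho_k+\omega(\rho_k)$. Therefore
$$\begin{aligned}A^{(i+1)}&\ge\|p-p_s\|-\rho_k-\omega(\rho_k)\\&\ge A^{(i)}-2\delta^2-\frac{\delta^2}{\rho_k}-\kappa_k^2\ell_k\ \ge\ A^{(i)}-28R^2\kappa_k^2\ell_k.\end{aligned}$$

Each value of $k$ occurs for $M_k$ indices $i$, and
$$\sum_k28R^2\kappa_k^2\ell_kM_k\le56R^2\sum_k\kappa_k=\tfrac12.$$
By induction, $A^{(i)}\ge1/2$ for every $i$. Hence, with probability at least $1/2$, the run on $f$ does not approach its unique minimizer. This contradicts our assumption. $\square$

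Combining the two directions gives the announced characterization.

**Theorem 3.4** *Let $H$ be separable and infinite-dimensional, and let $\omega:[0,\infty[\,\to[0,\infty[$. The following statements are equivalent.*

*(a) $\displaystyle\inf_{r>0}\frac{\omega(r)}{\min\{r,1\}}>0$.*

*(b) There is a deterministic algorithm, using one evaluation of $J_1^T$ per step, with the following property. For every starting point and every maximal monotone $T$ with a zero, its iterates are $\omega$-stable with respect to $T^{-1}(0)$ and converge strongly to a zero.*

*(c) There is an $\omega$-stable proximal algorithm, possibly randomized, such that $\operatorname{dist}(x_n,\operatorname{argmin}f)\to0$ almost surely for every $f\in\mathcal S$.*

*Proof* If (a) holds, choose $\varepsilon\in\,]0,1]$ not exceeding the infimum, and apply Theorem 3.2 with $c_n=1$ and $e_n=0$. Inequality (1) implies $\omega$-stability, which proves (b). Taking $T=\nabla f$ shows that (b) implies (c). Theorem 3.3 shows that (c) implies (a). $\square$

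**Remark 3.3** In particular, consider the requirement $\|x_m-p\|\le K\|x_n-p\|$ for all $m\ge n$ and all zeros $p$. It is compatible with guaranteed strong convergence for every $K>1$, but not for $K=1$. The weaker requirement $\|x_m-p\|\le\|x_n-p\|+\|x_n-p\|^{1+\gamma}$ is also incompatible with it, for every $\gamma>0$. Infinite dimension is essential here, since in finite dimension the PPA with a constant step size is Fejér monotone and converges.

## 4 Applications

### 4.1 Applications to Optimization

The subdifferential of a proper, convex and lower semicontinuous function on $H$ is maximal monotone, and its zeros are the minimizers of the function.

**Theorem 4.1** *Let $f:H\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $c_n>0$ with $\sum c_n=\infty$, and generate $(x_n)$ by (R1) and (R2) with $y_n=J^{\partial f}_{c_n}x_n$. Then $F=\operatorname{argmin}f$ is nonempty if and only if $(x_n)$ is bounded. In that case $(x_n)$ converges strongly to a minimizer, (1) holds, and*
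$$\sum_{k\ge n}c_k\big(f(y_k)-\min f\big)\le\frac{1+\varepsilon}2\operatorname{dist}(x_n,F)^2\qquad(n\ge0).$$

*Proof* Apply Theorem 3.2. For $p\in F$,
$$\|x_k-p\|^2-\|y_k-p\|^2\ge2\langle x_k-y_k,y_k-p\rangle\ge2c_k(f(y_k)-\min f),$$
so the last assertion follows from (9). $\square$

Tuning the parameters of the classical methods cannot replace regularization.

**Theorem 4.2** *Let $H$ be separable and infinite-dimensional. Consider a method for $f\in\mathcal S$ in which each iteration has one of the forms*
$$x_{n+1}=x_n+\lambda_n(J^{\nabla f}_{c_n}x_n-x_n),\qquad x_{n+1}=x_n-\gamma_n\nabla f(x_n).$$
*Here $c_n>0$, $\lambda_n\in[0,2]$, $\gamma_n\ge0$, and either $\gamma_n\le2$ or $\gamma_n\|\nabla f(x_n)\|^2\le2f(x_n)$. The form and the parameters may be chosen adaptively or at random, after finitely many trial queries, as in Sect. 3.3. Then there is $f\in\mathcal S$ for which, with positive probability, $(x_n)$ does not converge strongly to a minimizer.*

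*Proof* For a minimizer $p$, we have $\langle\nabla f(x),x-p\rangle\ge\max\{f(x),\|\nabla f(x)\|^2\}$. This inequality and (2) show that every such iteration is Fejér monotone. Apply Theorem 3.3 with $\omega=0$. $\square$

### 4.2 Applications to Variational Inequalities

Let $D\subseteq H$ be nonempty, closed and convex, and let $B:D\to H$ be $L$-Lipschitz. We seek $z\in D$ such that
$$\langle Bz,x-z\rangle\ge0\qquad\text{for all }x\in D.\tag{24}$$
Let $F$ be the set of Minty solutions, that is, of points $p\in D$ with $\langle Bx,x-p\rangle\ge0$ for all $x\in D$. If $B$ is monotone, $F$ is the solution set of (24).

We regularize the extragradient step of Korpelevich [25]. Since Theorem 3.1 gives strong convergence directly, $B$ need not be monotone or weakly continuous.

**Theorem 4.3** *Suppose that $F\ne\emptyset$, $\gamma>0$ and $\gamma L<1$. For $x_0\in D$, generate $(x_n)$ by (R1) and (R2) with*
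$$\bar x_n=P_D(x_n-\gamma Bx_n),\qquad y_n=P_D(x_n-\gamma B\bar x_n).$$
*Then $(x_n)$ converges strongly to a solution of (24), inequality (1) holds, and*
$$\sum_{k\ge n}\|x_k-\bar x_k\|^2\le\frac{1+\varepsilon}{1-\gamma^2L^2}\operatorname{dist}(x_n,F)^2\qquad(n\ge0).$$

*Proof* The iterates stay in $D$ by (7). Let $p\in F$. The projection inequalities and $\langle B\bar x_n,\bar x_n-p\rangle\ge0$ give
$$\begin{aligned}\|y_n-p\|^2&\le\|x_n-p\|^2-\|x_n-y_n\|^2+2\gamma\langle B\bar x_n,\bar x_n-y_n\rangle\\&\le\|x_n-p\|^2-\|x_n-\bar x_n\|^2-\|\bar x_n-y_n\|^2+2\gamma\langle Bx_n-B\bar x_n,y_n-\bar x_n\rangle\\&\le\|x_n-p\|^2-(1-\gamma^2L^2)\|x_n-\bar x_n\|^2.\end{aligned}$$
Theorem 3.1 now gives (1), the stated bound, and strong convergence to some $x_\infty\in D$. Since $x_n-\bar x_n\to0$, we have $x_\infty=P_D(x_\infty-\gamma Bx_\infty)$, which is equivalent to (24). $\square$

## 5 Conclusions

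We have determined which bounds on the loss of Fejér monotonicity are compatible with guaranteed strong convergence in an infinite-dimensional separable Hilbert space. A loss of $\varepsilon\min\{r,1\}$ at distance $r$ suffices for every $\varepsilon>0$, and no proximal algorithm can do with a loss of smaller order. The scheme that attains this bound also retains the boundedness criterion of [14] for the existence of a zero. It does so for all nonsummable step sizes and summable errors, in every uniformly convex Banach space.

Our method stores $\lfloor\log_2(n+2)\rfloor$ anchors at time $n$, and we do not know whether a bounded number would suffice for (1). It would also be interesting to identify the Banach spaces in which Theorem 3.1 remains true.
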